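# Single machine rescheduling for new orders: approximation schemes and inapproximability results

Claude

*Autonomous unpublished manuscript*

## Abstract

When new jobs join a planned single machine schedule, a threshold usually limits how far the old jobs may deviate from their planned completion times. For six classical problems of this kind, an optimal schedule may have to re-sequence the old jobs and leave the machine idle. We study how much the threshold must be relaxed before near-optimal schedules can be computed in polynomial time, assuming that the planned schedule has no idle time.

For the maximum deviation, any fixed factor $1+\delta$ is enough. With this relaxation we obtain a cost within $1+\delta$ of the optimum for the weighted number of late jobs and for the total weighted tardiness, and at most the optimal cost for every regular min-max objective. Without relaxation, the number of late jobs and the total tardiness have no finite approximation ratio unless $\mathcal P=\mathcal{NP}$.

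For the total deviation and $n$ jobs, a relaxation by a factor $O(n)$ is enough. Unless $\mathcal P=\mathcal{NP}$, a factor $n^{1-\eta}$ with fixed $\eta>0$ is not enough for any of the four problems that require idle time.

## 1 Introduction

Production plans often have to be revised because further orders arrive before they are executed. The planner must then merge these *new jobs* with the *old jobs* of the plan. Deliveries and resources have already been arranged around the planned completion times, so the change in these times, called *disruption*, has to stay small. This paper concerns the trade-offs between scheduling cost and disruption that can be guaranteed in polynomial time.

Hall and Potts (2004) introduced the model and analysed it for the maximum lateness and the total completion time. Hall et al. (2007) treated the maximum lateness when the original schedule is arbitrary, and Zhao et al. (2016) gave each old job its own threshold. Rener et al. (2022) designed an exact algorithm for the maximum lateness under a bound on the total disruption, with idle time forbidden. Under a bound on the maximum disruption, Lendl et al. (2024) obtained a fully polynomial approximation scheme for the total weighted completion time and proved strong $\mathcal{NP}$-hardness for the number of late jobs. Their scheme uses the fact that the old jobs can keep their order.

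Rener et al. (2023) showed that this structure is often absent. Among ten combinations of objective and disruption criterion, they found six for which an optimal schedule may need inserted idle time, and they asked for algorithms for these problems. The journal version (Rener et al., 2025) solves timing problems in which the sequence is given. To our knowledge, no approximation scheme was known for any of the six, even with a relaxed threshold.

A bound on the maximum disruption gives every old job a release date and a deadline. Non-preemptive problems with release dates can be very hard to approximate (Kellerer et al., 1999). Much more is known without release dates or with preemption. Building on the covering formulation of Bansal and Pruhs (2014), Cheung et al. (2017) gave a $(4+\delta)$-approximation for $1||\sum f_j$. Under bounds on the input numbers, Antoniadis et al. (2017) gave a quasi-polynomial scheme for that problem, and Armbruster et al. (2025) gave one for preemptive weighted tardiness with release dates. For preemptive weighted flow time, Batra et al. (2018), Rohwedder and Wiese (2021) and Armbruster et al. (2023) developed dynamic programs over nested time intervals. We borrow three ideas from this line of work: the covering viewpoint, the nested intervals, and the cutting of jobs into independent pieces at randomly shifted points.

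In this paper we prove the following results, for original schedules without idle time:

- we show that, up to a factor $1+\delta$, the maximum disruption constraint is equivalent to covering inequalities that depend on little information at each point in time;
- we derive polynomial-time approximation schemes for the weighted number of late jobs and the total weighted tardiness that exceed the threshold by a factor at most $1+\delta$, and we show that some excess is unavoidable unless $\mathcal P=\mathcal{NP}$;
- we prove that, unless $\mathcal P=\mathcal{NP}$, the four idle-time problems with a total disruption constraint have no approximation scheme, even if the threshold may be exceeded by a factor $n^{1-\eta}$.

Section 2 defines the problems and develops the structural properties. Section 3 presents the approximation schemes and Section 4 the hardness results. Section 5 concludes with open questions.

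## 2 Structural properties

### 2.1 Notation

The set $J=J^O\cup J^N$ contains $n$ jobs, of which $n_O$ are old. Job $j$ has a positive integer processing time $p_j$, a non-negative integer weight $w_j$ and an integer due date $d_j$. The *volume* of a job set $X$ is $p(X)=\sum_{j\in X}p_j$, and $P=p(J)$. A schedule is non-preemptive and may contain idle time. Job $j$ starts at $S_j\ge0$ and completes at $C_j$.

The original schedule $\pi^*$ processes the old jobs consecutively from time 0 and completes job $j$ at $c_j$. For an old job let $\Delta_j=|C_j-c_j|$, and put $\Delta_{max}=\max\Delta_j$ and $\overline\Delta=\sum\Delta_j$. Given an integer $\epsilon\ge0$, we consider the problems $1|\Delta_{max}\le\epsilon|f$ and $1|\overline\Delta\le\epsilon|f$. Our schemes do not require $\pi^*$ to be optimal for the old jobs, while our hardness results hold even when it is.

The objective is $\overline f=\sum_j f_j(C_j)$ or $f_{max}=\max_j f_j(C_j)$. Each $f_j$ is non-decreasing, and its values at integer times are integers computable in polynomial time. Particular cases are the maximum lateness $L_{max}$, the total weighted completion time $\overline{wC}$, the number of late jobs $\overline U$, the total tardiness $\overline T$, and the weighted versions $\overline{wU}$ and $\overline{wT}$.

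Let $f^*$ be the optimal value for threshold $\epsilon$. An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that returns a schedule with cost at most $\alpha f^*$ and disruption at most $\beta\epsilon$.

We use two elementary observations.

**(O1)** If $\Delta_{max}\le\epsilon$, the last old job completes by $p(J^O)+\epsilon$. Before that moment, at most $\epsilon$ time units are spent idle or on new jobs. By starting every job as early as its position and the constraint allow, we get an optimal schedule $\sigma^*$ that has integer times and ends by $P+\epsilon$.

**(O2)** If $\Delta_{max}<1$, the old jobs come first and are ordered as in $\pi^*$. Removing all idle time then gives $\Delta_{max}=0$ at no greater cost.

### 2.2 Building a schedule from targets

Our algorithms choose for each job a *target* $\tau_j$, which is an upper bound on its completion time, and a release date $r_j$. The sequence and the idle times are then produced by a list rule. Given $g>0$, a job is *long* if $p_j>g$ and *short* otherwise.

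**Property 1.** *Let $\xi\ge0$ and $0\le r_j\le\tau_j$ for all $j$. Suppose that:*

*(a) $r_j\le r_b$ whenever $j$ is old, $b$ is long and $\tau_j<\tau_b$;*

*(b) $p(\{j:\tau_j\le t\})\le t$ for every target $t$;*

*(c) $p(\{j:r_j\ge s,\ \tau_j\le t\})\le t-s+\xi$ for every target $t$ and release date $s$ with $0<s\le t$.*

*Then a schedule with $C_j\le\tau_j$ for all jobs and $S_j\ge r_j-\xi-g$ for all old jobs can be built in polynomial time.*

**Proof.** We apply Schrage's rule backwards in time and adapt its classical analysis (see Carlier, 1982). Start a clock at the largest target. Among the unscheduled jobs whose target is at least the clock, take one with the largest release date. Let it complete at the clock, and move the clock to its start. If there is no such job, move the clock to the largest remaining target. Clearly $C_j\le\tau_j$.

If a job completes at time $u$ and no job starts at $u$, then all jobs completed by $u$ have targets at most $u$. By (b), the first block of the schedule therefore starts at a non-negative time.

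Let $k$ be an old job with $s=r_k>0$. Let $Q$ be the longest run of jobs that begins with $k$, has no idle time and contains only release dates at least $s$. Let $u$ be its end and $t$ its largest target. If no job starts at $u$, then $t\le u$. Otherwise a job $b$ with $r_b<s$ starts at $u$. Since $b$ was preferred to the jobs of $Q$, we have $\tau_k\le t<C_b\le\tau_b$. By (a), job $b$ is short, so $t\le u+g$. In both cases (c) gives
$$S_k=u-p(Q)\ge u-(t-s+\xi)\ge s-\xi-g.\qquad\square$$

When all jobs are short, the release dates created by the disruption constraint are almost harmless. The reason is that the old jobs do not overlap in $\pi^*$.

**Proposition 1.** *Suppose that $1||\overline f$ with arbitrary non-negative $f_j$ has an approximation algorithm of ratio $\alpha$. Then one call to it yields, for $1|\Delta_{max}\le\epsilon|\overline f$ with non-negative $f_j$, a schedule with cost at most $\alpha f^*$ and $\Delta_{max}\le\epsilon+\max_jp_j$.*

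**Proof.** Replace the cost of each old job by $f_j(\max\{t,c_j-\epsilon\})$ for $t\le c_j+\epsilon$, and by a number exceeding $\alpha\sum_i f_i(P+\epsilon)$ afterwards. The cost of $\sigma^*$ is unchanged. The algorithm therefore returns a schedule $\sigma$ of modified cost at most $\alpha f^*$, and in it $C_j(\sigma)\le c_j+\epsilon$ for old jobs.

Put $\tau_j=\max\{C_j(\sigma),c_j-\epsilon\}$ and $r_j=\max\{0,c_j-p_j-\epsilon\}$ for old jobs, and $\tau_j=C_j(\sigma)$ and $r_j=0$ for new jobs. With $g=\max_jp_j$, condition (a) is void, and $\sigma$ certifies (b). The jobs counted in (c) are old and occupy disjoint parts of $[s+\epsilon,t+\epsilon]$ in $\pi^*$. Hence Property 1 applies with $\xi=0$. $\square$

By Cheung et al. (2017), one can take $\alpha=4+\delta$ for any fixed $\delta>0$.

### 2.3 A local test for the disruption constraint

Long jobs are the real obstacle. A job that overtakes a long job is advanced by its whole length, and this may force idle time that delays the rest of the schedule. We deal with this by letting each long job inherit the release dates of the old jobs that precede it.

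Fix $0<\delta\le1$. A quantity is *bounded* if it is at most a function of $\delta$, and *polynomial* always refers to fixed $\delta$. By (O2), $\epsilon=0$ can be replaced by $\epsilon=1/4$. After multiplying all times by an integer, we may assume that $\epsilon$ is an integer with $\delta\epsilon\ge4$. Let $g$ be the power of two with $\delta\epsilon/8<g\le\delta\epsilon/4$. Fix an integer $\omega$, call $\omega+g\mathbb Z$ the *grid*, and fix a grid point $H\ge2P+2\epsilon$.

**Windows.** For an old job, let $\rho_j$ be $\max\{0,c_j-p_j-\epsilon\}$ rounded down to a multiple of $g$, and let $D_j$ be $c_j+\epsilon$ rounded up to the grid. For a new job, let $D_j=H$. Put $R=\{0\}\cup\{\rho_j:j\in J^O\}$. A short old job has $D_j-\rho_j<3\epsilon$. Moreover,
$$j\in J^O,\quad s\in R,\quad\rho_j<s\quad\Longrightarrow\quad D_j\le s+3\epsilon.\tag{1}$$
Indeed, $s=\rho_k$ for a job $k$ that follows $j$ in $\pi^*$, so $s>c_j-\epsilon-g$.

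**Classes.** We enumerate all sets $\Lambda$ of at most $\epsilon/g$ long new jobs. The jobs of $\Lambda$ and the long old jobs are *pinned*. The other jobs are *flexible*. They have fixed release dates and are divided into *classes*:

- the set $F$ of short new jobs, with $r_j=0$;
- the long new jobs outside $\Lambda$, with $r_j=\max R$;
- the *old classes*, each consisting of the short old jobs with a given pair $(\rho_j,D_j)$, with $r_j=\rho_j$.

For a flexible job, put $d'_j=\min\{\max\{d_j,r_j\},D_j\}$.

**Plans.** Let $\mathcal T\subseteq[0,H]$ be a set of polynomially many integer *checkpoints*. It must contain those of the numbers $d_j$, $d'_j$, $D_j$, $s$ and $s+3\epsilon$, for $s\in R$, that lie in $[0,H]$. A *plan* consists of $\Lambda$ and the following data:

- For each pinned job $b$, a pair $(r_b,\tau_b)\in R\times\mathcal T$ with $r_b\le\tau_b\le D_b$. We require $r_b\ge\rho_b$ if $b$ is old, and $\tau_b\le s+3\epsilon$ for all $s\in R$ with $s>r_b$.
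- Multiples $z_s\in[0,\epsilon]$ of $g$, non-decreasing in $s\in R$.
- For each checkpoint $t$, a set $A_t$ of *pending* jobs. A pinned job $b$ is pending exactly when $t<\tau_b$. A flexible job $j$ is pending if $t<d'_j$ and is not pending if $t\ge D_j$.

The sets $A_t$ need not be nested. By (1) and the conditions on the pairs, every plan satisfies
$$j\notin F,\quad s\in R,\quad r_j<s\le t-3\epsilon\quad\Longrightarrow\quad j\notin A_t.\tag{2}$$
The set $\Lambda$, its pairs and the numbers $z_s$ form the *guess*. Since $\epsilon/g$ is bounded, there are polynomially many guesses.

Let $X_s=\{j:r_j\ge s\}$. A plan is *valid at $t$* if:

**(V1)** whenever a pinned job $b$ is in $A_t$, so is every old job $j$ with $r_j>r_b$;

**(V2)** $p(X_s\setminus A_t)\le t-s$ for $s=0$ and for all $s\in R\cap(t-3\epsilon,t]$;

**(V3)** $p((J\setminus F)\setminus A_t)\le t-z_s$ for all $s\in R$ with $s\le t$;

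**(V4)** if $t\in R$, then $p((J\setminus F)\setminus X_t)\ge t-z_t-g$.

Condition (V2) controls short time intervals. Conditions (V3) and (V4) carry the effect of idle time over long ones.

**Property 2.** *There are a guess and pairs for the long old jobs such that:*

*(i) for each pinned job, $\tau_b$ is the first checkpoint not smaller than $C_b(\sigma^*)$;*

*(ii) each flexible job has $r_j<C_j(\sigma^*)\le D_j$;*

*(iii) a plan with these data is valid at $t$ whenever $p(A_t\cap Z)\ge p(\{j\in Z:C_j(\sigma^*)>t\})$ for every class $Z$.*

**Proof.** All times refer to $\sigma^*$. Let $\Lambda$ contain the long new jobs that precede some old job. Let $z_s$ be the time in $[0,s]$ spent idle or on $F$, rounded down to a multiple of $g$. By (O1), $|\Lambda|\le\epsilon/g$ and $z_s\le\epsilon$.

For a pinned job $b$, define $\tau_b$ by (i). Let $r_b$ be the largest $\rho_k$ over the old jobs $k$ that equal or precede $b$, or 0 if there is none. Then $r_j\le S_j$ for all jobs, and (ii) follows. If $s=\rho_k>r_b$, then $k$ follows $b$, so $C_b\le S_k\le c_k-p_k+\epsilon\le s+3\epsilon$. Hence $\tau_b\le s+3\epsilon$, and the pairs are admissible.

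First take $A_t=\{j:C_j>t\}$, which agrees with the plan on pinned jobs. An old job $j$ with $r_j>r_b$ follows $b$, which gives (V1). The jobs of $X_s\setminus A_t$ are processed within $[s,t]$, which gives (V2). At most $t-z_s$ time units in $[0,t]$ are spent on $J\setminus F$, which gives (V3). For $t\in R$, at least $t-z_t-g$ such units are spent on $J\setminus F$, and the jobs involved have $r_j<t$. This gives (V4).

The sets $X_s$ and $J\setminus F$ are unions of classes and pinned jobs. So (V2) and (V3) remain true if the pending volume of each class does not decrease. A class that was entirely pending then remains so, which preserves (V1). Condition (V4) does not involve $A_t$. $\square$

For $\overline{wU}$ and $\overline{wT}$, statement (ii) implies that every flexible job satisfies
$$f_j(\max\{C_j(\sigma^*),d'_j\})=f_j(C_j(\sigma^*)).\tag{3}$$
Indeed, if $C_j(\sigma^*)<d'_j$, then $d'_j>r_j$, so $d'_j\le d_j$ and both sides vanish.

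The inequality for $s=0$ must hold exactly, since an arbitrarily small delay can make a job late. The others tolerate an error. Let $\hat p_j$ be $p_j$ rounded down to a multiple of $g/n$ if $j$ is short, and let $\hat p_j=p_j$ otherwise. The estimate
$$e(X,t)=p(X)-p(A_t)+\hat p(A_t\setminus X)$$
lies between $p(X\setminus A_t)-g$ and $p(X\setminus A_t)$, and it is exact for $X=J$. A plan is *accepted at $t$* if (V1)–(V4) hold with the left-hand sides of (V2) and (V3) replaced by their estimates. Validity implies acceptance. Every plan is valid at $H$, so we never test that point.

**Property 3.** *Consider a plan accepted at all checkpoints. For each flexible job, let $\tau_j$ be the first checkpoint not smaller than $d'_j$ from which on $j$ is never pending. A schedule with $C_j\le\tau_j$ for all jobs and $\Delta_{max}\le(1+\delta)\epsilon$ can be built in polynomial time.*

**Proof.** We verify Property 1 with $\xi=2g$, using that $\tau_j\le t$ implies $j\notin A_t$. Condition (a) follows from (V1) at $t=\tau_j$ if $b$ is pinned, and from $r_b=\max R$ otherwise. Condition (V2) gives (b), and it gives (c) when $s>t-3\epsilon$.

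If $0<s\le t-3\epsilon$, then (2), (V3) at $t$ and (V4) at $s$ give
$$p(X_s\setminus A_t)=p((J\setminus F)\setminus A_t)-p((J\setminus F)\setminus X_s)\le(t-z_s+g)-(s-z_s-g)=t-s+2g.$$
In the resulting schedule, each old job has $S_j\ge\rho_j-3g\ge c_j-p_j-\epsilon-4g$ and $C_j\le D_j\le c_j+\epsilon+g$. Finally, $4g\le\delta\epsilon$. $\square$

The *zone* of a long old job is $[\rho_b,D_b+3\epsilon]$, and the zone of an old class is $[\rho_j,D_j]$. An interval whose length is a bounded multiple of $g$ meets a bounded number of zones. For classes, this holds because a class is determined by the two ends of its zone. For long jobs, it holds because they occupy disjoint intervals of length more than $g$ in $\pi^*$, and each zone extends less than $5\epsilon$ beyond that interval.

The *summary* at $t$ records:

- the pairs of the long old jobs whose zone contains $t$;
- the numbers $|A_t\cap Z|$ and $\hat p(A_t\cap Z)$, for $Z=F$ and for each old class $Z$ whose zone contains $t$.

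It has polynomially many possible values.

**Property 4.** *From the guess and the summary at $t$, one can compute in polynomial time the volume of the pending pinned jobs and a number $\psi_t$, possibly $+\infty$, such that the plan is accepted at $t$ if and only if $p(A_t)\ge\psi_t$. Adding a flexible job $j$ to $A_t$ raises $\psi_t$ by at most $p_j$.*

**Proof.** A job whose zone lies after $t$ is pending and has $r_j>t$. A job whose zone lies before $t$ is not pending, and if it is long it has $r_j<t-3\epsilon$. Thus we know which pinned jobs are pending, and we know all sets $X_s$ that occur in (V2) and (V4).

For each set $X$ in (V2) or (V3), the jobs of $A_t\setminus X$ belong to $F\cup\Lambda$ or have a zone containing $t$. Hence $\hat p(A_t\setminus X)$ is known, and these conditions are lower bounds on $p(A_t)$.

By (2), a violation of (V1) has $r_b<r_j$ and $t-3\epsilon<r_j\le t<\tau_b$. Any long old job involved therefore has a zone containing $t$. We also know whether each old class is entirely pending, so (V1) can be decided.

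Let $\psi_t=+\infty$ if (V1) or (V4) fails, and let $\psi_t$ be the largest lower bound otherwise. Adding a flexible job cannot break (V1) or (V4), and it raises each lower bound by at most $\hat p_j\le p_j$. $\square$

## 3 Approximation schemes

Table 1 collects the results of this section and the next, with new entries in bold. The first two entries for $\Delta_{max}$ are due to Hall and Potts (2004) and Lendl et al. (2024). The entries involving $n_O$ follow from $\Delta_{max}\le\overline\Delta\le n_O\Delta_{max}$.

| $f$ | $\Delta_{max}$: achievable | $\Delta_{max}$: $\mathcal{NP}$-hard | $\overline\Delta$: achievable | $\overline\Delta$: $\mathcal{NP}$-hard |
|---|---|---|---|---|
| $L_{max}$ | $(1,1)$ | – | $(1,n_O)$ | $\boldsymbol{(2-\eta,\,n^{1-\eta})}$ |
| $\overline{wC}$ | $(1+\delta,1)$ | $(1,1)$ | $(1+\delta,n_O)$ | $\boldsymbol{(\alpha,\,n^{1-\eta})}$ |
| $\overline U$, $\overline{wU}$ | $\boldsymbol{(1+\delta,1+\delta)}$ | $\boldsymbol{(\alpha,1)}$ | $\boldsymbol{(1+\delta,(1+\delta)n_O)}$ | $\boldsymbol{(\alpha,\,n^{1-\eta})}$ |
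| $\overline T$, $\overline{wT}$ | $\boldsymbol{(1+\delta,1+\delta)}$ | $\boldsymbol{(\alpha,1)}$ | $\boldsymbol{(1+\delta,(1+\delta)n_O)}$ | $\boldsymbol{(\alpha,\,n^{1-\eta})}$ |

*Table 1: Guarantees (cost, disruption), for arbitrary constants $\alpha\ge1$ and $\delta,\eta\in(0,1)$. The ratio $2-\eta$ refers to non-positive due dates.*

### 3.1 Two algorithmic tools

The first tool is a standard dynamic program with rounded costs. It handles one quantity exactly.

Consider a rooted tree in which every node has at most two children and an explicit list of *states*. A state has a non-negative cost, a *supply* and a *demand*, which may be infinite. A *labelling* gives a state to each node. It is feasible if:

- the states of each node and its children satisfy a given relation, testable in polynomial time;
- the supplies of the proper ancestors of each node add up to at least its demand.

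**Proposition 2.** *If a feasible labelling exists, one whose cost is at most $1+\delta$ times the minimum can be found in polynomial time.*

**Proof.** Try each value $\theta$ of the largest state cost in an optimal labelling, and discard costlier states. If $\theta>0$, round the costs down to multiples of $\delta\theta/N$, where $N$ is the number of nodes. This loses at most $\delta\theta$ and leaves polynomially many total costs.

Let $\Phi(v,a,c)$ be the least supply needed from above to label the subtree of $v$, with state $a$ at $v$ and rounded total cost $c$. At a leaf it is the demand of $a$ if $c$ is the rounded cost of $a$, and $+\infty$ otherwise. At any other node,
$$\Phi(v,a,c)=\max\Big\{\operatorname{demand}(a),\ \min\max_{u}\Phi(u,a_u,c_u)-\operatorname{supply}(a)\Big\}.$$
Here $u$ ranges over the children. The minimum ranges over compatible states $a_u$ and over costs $c_u$ that add up to $c$ together with the rounded cost of $a$. At the root, take the least $c$ for which some entry is at most 0. $\square$

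The second tool reduces the choices for a group of jobs to a polynomial list without losing any volume. It compensates rounding errors with one job held in reserve.

Consider at most $n$ items. Item $j$ has size $p_j$ and receives a *level* $x_j\in\{0,\dots,m_j\}$, with $m_j$ bounded, at a non-negative, non-decreasing cost $\kappa_j(x_j)$. Put $\kappa(x)=\sum_j\kappa_j(x_j)$. We are given a bounded number $k$ of *counters*
$$v_i(x)=p(\{j:x_j\ge\ell_{ij}\}),\qquad \ell_{ij}\in\{1,\dots,m_j,\infty\}.$$
We are also given a function $\varphi(x)$, non-increasing in each coordinate. Call $\varphi$ *tractable* if it can be minimized in polynomial time under constraints of the following form: each $x_j$ lies in a given interval, and a bounded number of sums $\sum_ja_j(x_j)$, with polynomially bounded non-negative integer terms, have prescribed values. The function $\varphi=0$ is tractable, by dynamic programming over partial sums.

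**Proposition 3.** *If $\varphi$ is tractable, one can compute in polynomial time a list of assignments with the following property. For every assignment $x$, some listed $y$ satisfies $\kappa(y)\le(1+\delta)\kappa(x)$, $\varphi(y)\le\varphi(x)$, and $v_i(y)\ge v_i(x)$ for all $i$.*

**Proof.** Let $h=\lceil(k+1)/\delta\rceil$. If there are at most $h$ items, list all assignments. Otherwise enumerate the following information about $x$, for which there are polynomially many possibilities.

First, fix the $h$ most expensive items of $x$ at their levels. The least of their costs is some $\theta\le\kappa(x)/h$. Allow the other items only levels of cost at most $\theta$. If $\theta>0$, round their costs down to multiples of $\theta/n$ and prescribe the rounded total that they have in $x$.

Second, for each counter $i$, call an unfixed item $j$ *eligible* if level $\ell_{ij}$ is allowed for it. If $v_i(x)$ counts all eligible items, require them all to be counted. Otherwise let the *reserve* $o_i$ be a largest eligible item that $v_i(x)$ does not count. Require that $o_i$ is not counted and that all larger eligible items are. Round the sizes of the other eligible items down to multiples of $p_{o_i}/n$, and prescribe the rounded total that they contribute to $v_i(x)$.

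Let $y'$ minimize $\varphi$ under these requirements. Since $x$ meets them, $\varphi(y')\le\varphi(x)$. Moreover, $\kappa(y')\le\kappa(x)+\theta$. A counter with a reserve has $v_i(y')\ge v_i(x)-p_{o_i}$, and any other counter has $v_i(y')=v_i(x)$.

Obtain $y$ by raising each reserve $o_i$ to level $\ell_{io_i}$, taking the largest such level if an item is the reserve of several counters. Counter $i$ gains at least $p_{o_i}$, and $\varphi$ does not increase. Finally, $\kappa(y)\le\kappa(x)+(k+1)\theta\le(1+\delta)\kappa(x)$. $\square$

Both algorithms below try every guess. For each one they search for an accepted plan with Proposition 2 and convert it with Property 3, and they return the cheapest schedule found. Every schedule produced has $\Delta_{max}\le(1+\delta)\epsilon$. It thus suffices to bound the cost for the guess of Property 2. Constant powers of $1+\delta$ are absorbed by starting from a smaller $\delta$.

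### 3.2 Weighted number of late jobs

**Theorem 1.** *For every fixed $\delta>0$, problem $1|\Delta_{max}\le\epsilon|\overline{wU}$ has a $(1+\delta,1+\delta)$-approximation, for any original schedule without idle time.*

**Proof.** Take $\omega=0$ and the smallest admissible $H$ and $\mathcal T$. A *cell* is an interval $[ig,(i+1)g)$ that contains a checkpoint smaller than $H$. The items of a cell $I$ are the flexible jobs with $d'_j\in I$ and $d'_j<D_j$. At level 0 such a job is pending until $d'_j$ and costs $f_j(d'_j)$. At level 1 it is pending until $D_j$ and costs $w_j$. Flexible jobs with $d'_j=D_j$ cost nothing and need no decision. There is one counter for each class present in $I$, measuring its volume at level 1.

*The lists.* Each $D_j$ is a grid point, so an item of an earlier cell is pending either throughout $I$ or nowhere in $I$. Let $Y$ be the volume of the earlier items that are pending in $I$. The *context* of $I$ records their number and rounded volume in $F$ and in each old class whose zone meets $I$. It also records the pairs of the long old jobs whose zone meets $I$. There are polynomially many contexts.

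Number the items of $I$ by non-decreasing $d'_j$. Suppose that exactly the first $i$ of them have $d'_j\le t$. By Property 4, acceptance at a checkpoint $t\in I$ reads
$$Y+\sum_{j\le i}p_jx_j\ge b_t.\tag{4}$$
The number $b_t$ depends only on the guess, the context, and the class-wise numbers and rounded volumes of the short level-1 items among the first $i$. For a given context, let $\varphi(x)$ be the least $Y$ that satisfies (4) at all checkpoints of $I$. It is non-increasing by the last statement of Property 4.

To see that $\varphi$ is tractable, form a layered graph. A vertex in layer $i$ records those numbers and rounded volumes, as well as the partial values of the prescribed sums. Arcs correspond to allowed levels of the next item. Delete the vertices from which the prescribed values cannot be reached. Let $b(u)$ be the largest $b_t$ determined by vertex $u$, or $-\infty$ if there is none. Put $\Phi(u)=b(u)$ in the last layer, and elsewhere
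$$\Phi(u)=\max\Big\{b(u),\ \min_{u\to u'}\big(\Phi(u')-p_{i+1}x_{i+1}\big)\Big\}.$$
The value at the source is the minimum of $\varphi$. Proposition 3 therefore gives a list for every cell and context.

*The labelling problem.* Arrange the cells in a path, rooted at the earliest one. A state of $I$ consists of a context, an assignment from its list, and the listed assignments used in the earlier cells within distance $3\epsilon$. Consecutive states must agree on shared assignments and pairs. The numbers and rounded volumes in a context must be those implied by the preceding state, and they are zero at the root. The cells meeting a zone are consecutive, so each long old job receives a single pair.

The supply of a state is the volume of the new jobs of $I$ at level 1. Its demand is $\varphi(x)$ minus the volume of the earlier old items that are pending in $I$. Its cost is $\kappa(x)$ plus $f_b(\tau_b)$ for each long old job with $D_b\in I$. A feasible labelling describes an accepted plan. The resulting schedule costs at most the cost of the labelling plus $\sum_{b\in\Lambda}f_b(\tau_b)$.

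*A cheap labelling.* Take the data of Property 2. Due dates in $[0,H]$ are checkpoints, so pinned jobs cost the same as in $\sigma^*$. Let $x_j=1$ exactly when $C_j(\sigma^*)>d'_j$. Such a job is late in $\sigma^*$, and by (3) the other flexible jobs also keep their cost.

Replace $x$ by listed assignments, cell by cell in time order. When we reach $I$, no counter of an earlier cell has decreased. By Property 2(iii), using $x$ in $I$ is valid at all its checkpoints, so $\varphi(x)\le Y$ in the current context. The list for this context contains some $y$ with $\varphi(y)\le Y$, no smaller counters, and cost at most $(1+\delta)\kappa(x)$.

This gives a feasible labelling whose cost, including $\Lambda$, is at most $(1+\delta)f^*$. The algorithm therefore returns a schedule of cost at most $(1+\delta)^2f^*$. $\square$

### 3.3 Total weighted tardiness

For tardiness we must also decide how long each job remains pending. We split this decision into independent decisions at well-separated time scales.

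**Theorem 2.** *For every fixed $\delta>0$, problem $1|\Delta_{max}\le\epsilon|\overline{wT}$ has a $(1+\delta,1+\delta)$-approximation, for any original schedule without idle time.*

**Proof.** Choose an odd constant $q$ with $(21+14\log_2q)/q\le\delta$. Then $2^q\ge24/\delta$, so $3\epsilon\le2^qg$. Let $k_0$ be the least integer with $2^{k_0}\ge2P+2\epsilon$. We try all $\lambda,\nu\in\{0,\dots,q-1\}$.

*Nested cells.* Let $\omega$ solve $q\omega\equiv\lambda\pmod{2^{k_0+q}}$. The numbers in $\omega+2^k\mathbb Z$ are *$k$-points*, and the half-open intervals between consecutive ones are *cells of rank $k$*. A rank $k$ is *used* if $0\le k<k_0+q$ and $k\equiv\nu\pmod q$. Let $k^*\ge k_0$ be the largest used rank, and let $H$ be the first $k^*$-point not smaller than $2P+2\epsilon$. The *slots* of a cell of rank $k$ are its subcells of rank $\max\{0,k-2q\}$.

*Pieces.* The *breakpoints* of a flexible job $j$ are, for each used rank $k$, the first two $k$-points after $d'_j$. Call the second one $a_k$, so that
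$$2^k<a_k-d'_j\le2^{k+1}.$$
The breakpoints cut $[d'_j,D_j)$ into *pieces*. For a piece $[y,y')$, let $k$ be the least used rank with $y<a_k$. It exists because $a_{k^*}\ge H$. The piece lies in one cell of rank $k$, and we assign it to that cell. Each cell receives at most one piece of each job.

A piece is a union of slots of its cell. This is clear if $k\le2q$. If $k>2q$, then
$$y\ge a_{k-q}>d'_j+2^{k-q},\tag{5}$$
and all breakpoints from $a_{k-q}$ onwards are $(k-q)$-points. It remains to consider the endpoint $D_j$. For a new job it is the $k^*$-point $H$. For an old job, (5) gives $2^{k-q}<3\epsilon\le2^qg$. The slot length then divides $g$, and $D_j$ is a grid point.

The same bound shows that a cell with a piece of an old job has length at most $2^{2q}g$. Hence only a bounded number of classes occur in each cell.

We add to $\mathcal T$ the endpoints of all slots contained in pieces, and all numbers $d_j+\lfloor(1+\delta)^i\rfloor$, $i\ge0$, that lie in $[0,H]$.

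*The lists.* The items of a cell are the pieces assigned to it, and a piece of job $j$ has size $p_j$. At level $i$, the job is pending in exactly the first $i$ slots of the piece. Level 0 is free. Level $i\ge1$ costs $w_j(u-d'_j)$, where $u$ is the end of the $i$th slot. There is one counter for each slot and class, measuring the pending volume. Proposition 3 with $\varphi=0$ gives a list for every cell.

The levels of different pieces are chosen independently. The target $\tau_j$ of Property 3 is at most the end of the last slot in which $j$ is pending, or equals $d'_j$ if there is no such slot. Hence $f_j(\tau_j)$ is at most $f_j(d'_j)$ plus the cost of the pieces of $j$.

*A cheap plan.* Take the data of Property 2. The added checkpoints ensure $f_b(\tau_b)\le(1+\delta)f_b(C_b(\sigma^*))$ for pinned jobs. Make each flexible job $j$ pending in those slots of its pieces that start before $C_j=C_j(\sigma^*)$. Put $T=\max\{0,C_j-d'_j\}$. By (3), $f_j(C_j)=f_j(d'_j)+w_jT$.

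If $T=0$, the pieces of $j$ are free. Suppose that $T>0$. Then $d'_j=\max\{d_j,r_j\}$ and $T$ do not depend on $\lambda$ or $\nu$. The piece containing $C_j-1$ costs at most $(1+2^{-q})w_jT$, because either its slots have unit length or (5) holds. Later pieces are free. Earlier pieces cost $w_jE$ in total, where $E$ is the sum of $y-d'_j$ over the distinct breakpoints $y<C_j$.

Rank $k$ contributes at most $3\cdot2^k$ to $E$. The ranks with $2^k>T$ together have at most one point in $(d'_j,C_j)$. Thus $E\le7T$ in all cases. Furthermore, $E\le6T/q$ unless one of the following events occurs:

1. some used rank satisfies $T/q<2^k<qT$;
2. some rank $k<k_0+q$ with $2^k\ge qT$ has a point in $(d'_j,C_j)$.

Choose $\lambda$ and $\nu$ uniformly at random. The first event has probability at most $(2\log_2q+1)/q$.

For the second event it suffices to consider the least such $k$. Let $y$ and $y'$ be $k$-points for two different values $\lambda$ and $\lambda'$. Then $q(y-y')-(\lambda-\lambda')$ is a multiple of $2^k$, and it is non-zero because $0<|\lambda-\lambda'|<q$. Hence $|y-y'|>2^k/q-1\ge T-1$, so the integers $y$ and $y'$ cannot both lie in $(d'_j,C_j)$. The second event thus has probability at most $1/q$.

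The expectation of $E$ is therefore at most $(20+14\log_2q)T/q$, and the expected cost of the pieces of $j$ is at most $(1+\delta)w_jT$. For some $\lambda$ and $\nu$, the total of the piece costs, the terms $f_j(d'_j)$ and the costs of the pinned jobs is at most $(1+\delta)f^*$.

Now replace the assignment of each cell by the listed one given by Proposition 3. No class loses pending volume at any checkpoint, so the plan is valid by Property 2(iii). Its total cost is at most $(1+\delta)^2f^*$.

*The labelling problem.* The nodes are the cells of rank at most $k^*$ that contain a checkpoint smaller than $H$, ordered by inclusion. At most two have rank $k^*$, and we join them under a root. The leaves correspond to the checkpoints. A state of node $I$ records:

1. listed assignments for $I$ and its $2q$ nearest ancestors, as far as these cells exist;
2. the pair of each long old job for which $I$ belongs to the smallest connected subtree containing the leaves in its zone;
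3. for $F$ and each old class, the number and rounded volume of the jobs kept pending on $I$ by ancestors at distance more than $2q$.

A zone in item 2 contains an endpoint of $I$ or of a child of $I$, so only a bounded number of pairs is recorded. For an ancestor in item 3, the cell $I$ lies within one slot. An old class therefore has a non-zero entry only if its zone contains $I$. Hence each node has polynomially many states.

Adjacent states must agree on shared assignments and pairs. Item 3 is zero at the root. At a child of $I$, it must equal item 3 of $I$ plus the contribution of the ancestor at distance exactly $2q$ from $I$. The supply of $I$ is the exact volume that this ancestor keeps pending on $I$, or 0 if there is no such cell.

Consider a leaf $t$. For each flexible job, at most one piece contains $t$. The supplies above the leaf thus add up to the volume kept pending at $t$ by ancestors at distance more than $2q$. The state of the leaf determines the rest of $p(A_t)$, as well as the summary at $t$. Its demand is $\psi_t$ minus that rest. All other demands are 0.

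Each cell is charged for its own assignment, and each long old job is charged at the leaf $D_b$. By Property 4, the feasible labellings are exactly the accepted plans built from the lists. Proposition 2 then yields a schedule of cost at most $(1+\delta)^3f^*$. $\square$

### 3.4 Consequences

When the disruption is part of the objective, as in the second class of models of Hall and Potts (2004), we obtain approximation schemes in the usual sense.

**Theorem 3.** *For original schedules without idle time and every fixed $\delta>0$:*

*(i) problem $1|\Delta_{max}\le\epsilon|f_{max}$ has a $(1,1+\delta)$-approximation;*

*(ii) for any given $\mu\ge0$, the objectives $\overline{wU}+\mu\Delta_{max}$ and $\overline{wT}+\mu\Delta_{max}$ can be minimized within a factor $1+\delta$ in polynomial time;*

*(iii) the same holds for $\Delta_{max}$ subject to arbitrary feasible integer deadlines on the jobs.*

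**Proof.** (i) For an integer $V$, let $d_j$ be the last integer in $[0,P+\epsilon]$ with $f_j(d_j)\le V$, or 0 if there is none. Run the algorithm of Theorem 1 with unit weights, and say that it succeeds if no job is late. It succeeds for every $V\ge f^*$, and a success gives $f_{max}\le V$. Binary search finds a value $V$ that succeeds while $V-1$ fails, so $V\le f^*$.

(ii) and (iii) A schedule without idle time has $\Delta_{max}\le P$. Together with (O2), this shows that some optimal solution has $\Delta_{max}=0$ or $1\le\Delta_{max}\le P$. Try $\epsilon=0$ and the powers of $1+\delta$ in $[1,(1+\delta)P]$, rescaling time to make them integers. One of these values is at least the disruption of that solution and at most $1+\delta$ times it. For (ii), apply Theorem 1 or 2 and return the best schedule. For (iii), apply Theorem 1 with the deadlines as due dates, and return the least disruptive schedule that has no late job. The ratio is at most $(1+\delta)^2$. $\square$

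## 4 Complexity results

We first show that the relaxation of the threshold in Theorems 1 and 2 cannot be dropped. The reduction adapts the one in Theorem 1 of Rener et al. (2023). Its original schedule is optimal, although it is not in due date order.

**Theorem 4.** *For $f\in\{\overline U,\overline T\}$, it is $\mathcal{NP}$-hard to decide whether $1|\Delta_{max}\le\epsilon|f$ has optimal value 0, even if $\pi^*$ is optimal. Hence there is no $(\alpha,1)$-approximation for any $\alpha$ unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Take an instance of PARTITION with positive integers $a_1,\dots,a_m$ of sum $2B$. Set $\epsilon=B+2$ and create:

- an old job $i_1$ with processing time $2B+3$ and due date $P=4B+5$;
- an old job $i_2$ with processing time 1 and due date $2B+4$;
- a new job $u$ with processing time 1 and due date 1;
- new jobs with processing times $a_1,\dots,a_m$ and due date $P$.

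The schedule $\pi^*=(i_1,i_2)$ has cost 0.

A schedule of all jobs with cost 0 has no idle time and starts with $u$. Job $i_2$ must precede $i_1$, since it would otherwise be late. The disruption constraint gives $C_{i_2}\ge B+2$ and $S_{i_1}\le B+2$. Thus $C_{i_2}=B+2$, and the jobs between $u$ and $i_2$ have volume $B$.

Conversely, given a partition, schedule $u$, one half, $i_2$, $i_1$ and the other half. No job is late, and $\Delta_{max}=\epsilon$. $\square$

For the total disruption, almost no relaxation helps. We combine the reduction of Hall and Potts (2004), in which long old jobs vacate gaps for new ones, with runs of tiny jobs as used by Kellerer et al. (1999).

**Theorem 5.** *Let $0<\eta<1$ be fixed. Unless $\mathcal P=\mathcal{NP}$, problem $1|\overline\Delta\le\epsilon|f$ has no $(\alpha,n^{1-\eta})$-approximation in any of the following cases, even if $\pi^*$ is optimal:*

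*(i) $f\in\{\overline U,\overline T\}$ and $\alpha$ is arbitrary;*

*(ii) $f=\overline{wC}$ and $\alpha=n^\gamma$, for some $\gamma>0$ depending only on $\eta$;*

*(iii) $f=L_{max}$, all due dates are non-positive, and $\alpha=2-\eta$.*

**Proof.** In 3-PARTITION we are given integers $a_1,\dots,a_{3m}$ with sum $mB$ and $B/4<a_i<B/2$. The question is whether they can be split into $m$ sets of sum $B$. The problem is $\mathcal{NP}$-complete even in unary encoding (Garey and Johnson, 1979). Put
$$h=\lceil4/\eta\rceil,\qquad N=\max\{5mB,\,16m^2,\,\lceil3/\eta\rceil\},\qquad M=N^2,\qquad W=M^h.$$
A *wall* is a run of $W$ old jobs of unit length. The instance is as follows:

- $\pi^*$ consists of $M$ walls, and each of the first $m$ walls is immediately preceded by an old job of length $4WB$;
- the new jobs have lengths $4Wa_1,\dots,4Wa_{3m}$;
- $\epsilon=m\,p(J^O)$.

The instance has polynomial size. We have $n=MW+4m\le M^{h+2}$, $\epsilon\le2mMW<M^2W$ and $P\le(N^2+2N)W$. In particular,
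$$n^{1-\eta}\epsilon<M^{h-2}\cdot M^2W=W^2.\tag{6}$$

Suppose that a partition exists. Replace the $m$ old jobs of length $4WB$ by the $m$ sets of new jobs, and append these old jobs in their original order. Each of them moves by at most $p(J^O)$, and the walls do not move. Thus $\overline\Delta\le\epsilon$. There is no idle time, and all new jobs complete by $m(4WB+W)\le NW$.

Suppose now that no partition exists, and consider a schedule with $\overline\Delta\le n^{1-\eta}\epsilon$. By (6), each wall $i$ contains a job whose disruption is less than $W$. Let $u_i$ be its completion time, and put $u_0=0$. Then $u_i-u_{i-1}<4W(B+1)$ for $i\le m$, and $u_i-u_{i-1}<4W$ for $i>m$.

A new job that completes by $u_M$ lies within $[u_{i-1},u_i]$, where $i$ is the first index with $C_j\le u_i$. All new jobs have lengths divisible by $4W$. If they all completed by $u_M$, they would form $m$ sets of volume at most $4WB$ each, which would give a partition. Hence some new job completes after $u_M>p(J^O)-2W\ge N^2W$.

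It remains to turn the gap between $NW$ and $N^2W$ into a gap in cost.

(i) Give the old jobs due date $P$ and the new jobs due date $NW$. The optimum is 0 in the first case, and the cost is positive in the second.

(ii) Give each old job weight $p_j$ and each new job weight $P^2$. The optimum is at most $P^2(1+3mNW)\le4mNWP^2$ in the first case. The cost exceeds $N^2WP^2$ in the second. The ratio exceeds $N/(4m)\ge\sqrt N\ge n^{1/(4h+8)}$.

(iii) Give the old jobs due date 0 and the new jobs due date $NW-P$. The optimum is at most $P$ in the first case. In the second, the cost exceeds
$$P+(N^2-N)W\ge\Big(2-\frac{3}{N+2}\Big)P\ge(2-\eta)P.$$

In all three settings, every order of the old jobs has the same cost, so $\pi^*$ is optimal. An approximation of the stated quality would therefore decide 3-PARTITION. $\square$

The exponent of $n$ in Theorem 5 is best possible, by the entries involving $n_O$ in Table 1. The constant 2 in (iii) is also best possible. With non-positive due dates we have $f^*\ge P$. Appending the new jobs in due date order to an optimal $\pi^*$ causes no disruption and gives $L_{max}\le p(J^O)+f^*\le2f^*$.

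## 5 Conclusions

We studied the approximability of the six single machine rescheduling problems that Rener et al. (2023) identified as requiring idle time. The two disruption criteria behave very differently. For the maximum disruption, an arbitrarily small fixed relative tolerance on the threshold permits approximation schemes, even with weights and with a non-optimal original schedule, as long as that schedule has no idle time. For the total disruption, near-optimal cost requires a relaxation almost linear in the number of jobs, unless $\mathcal P=\mathcal{NP}$.

The schemes are not practical as they stand, because the degree of their running time grows quickly with $1/\delta$. It is open whether this degree can be made independent of $\delta$. Two further questions are whether the additive term $\max_jp_j$ in Proposition 1 can be replaced by $\delta\epsilon$ for arbitrary cost functions, and which ratios are achievable with the exact threshold when $\pi^*$ is in due date order.
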